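# Approximate Global Optimization for the Biaffine Matrix Inequality Problem on an Enlarged Box: An Exponent Nearly Linear in the Matrix Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case bounds of branch and bound algorithms for the Biaffine Matrix Inequality (BMI) problem are exponential in the number of branching variables. For an $m\times m$ inequality from robust control, this number can be of order $m^2$. This paper shows that, at fixed relative tolerance, the exponent can be made nearly linear in $m$, provided that the point returned may lie in a hyper-rectangle $5/2$ times as wide as the given one. Suppose the BMI has $n$ variables, and its matrix varies by at most $V$ over the given hyper-rectangle. By solving $\exp(O(m\epsilon^{-2}\log^8(mn/\epsilon)))$ convex programs, the algorithm obtains a lower bound on the maximum eigenvalue over that hyper-rectangle. Random rounding then gives a point of the enlarged one whose value exceeds this bound by at most $\epsilon V$. Under the Gap Exponential Time Hypothesis, the factor $m\epsilon^{-2}$ cannot be improved, whatever enlargement is allowed.

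**Key words:** Branch and bound, bilinear matrix inequalities, Grothendieck's inequality, maximum entropy, robust control

## 1. Introduction

This paper asks which dimension of a Biaffine Matrix Inequality (BMI) governs the cost of solving it globally. For symmetric matrices $F_{i,j}\in\mathbf R^{m\times m}$, let

$$F(x,y):=F_{0,0}+\sum_{i=1}^{n_x}x_iF_{i,0}+\sum_{j=1}^{n_y}y_jF_{0,j}+\sum_{i=1}^{n_x}\sum_{j=1}^{n_y}x_iy_jF_{i,j},$$

and let $\Lambda(x,y)$ be the greatest eigenvalue of $F(x,y)$. The *feasibility problem* asks for a point with $\Lambda(x,y)<0$. The *eigenvalue problem* asks for the minimum of $\Lambda$ over a compact hyper-rectangle $\mathcal Q$. Write $n:=n_x+n_y$.

Goh, Safonov and Papavassilopoulos [14] gave a branch and bound algorithm for the eigenvalue problem. They warned that its worst case cost grows exponentially with $n_x$ and $n_y$, and proposed searching over one block of variables alone. Later algorithms do this [8, 24] or sharpen the lower bounds [13], but the number of branching variables remains in the exponent.

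The result proved here is as follows. Let $\rho\mathcal Q$ denote $\mathcal Q$ dilated by the factor $\rho$ about its center $(x^c,y^c)$. Let $V>0$ be a known bound,

$$\|F(x,y)-F(x^c,y^c)\|\le V\quad\text{for all }(x,y)\in\mathcal Q, \tag{1}$$

and let $0<\epsilon\le1/2$. Then a number $L$ and a point $(\hat x,\hat y)\in\frac52\mathcal Q$ with

$$\Lambda(\hat x,\hat y)-\epsilon V\ \le\ L\ \le\ \min_{\mathcal Q}\Lambda \tag{2}$$

can be found by solving at most

$$\exp\big(C\,m\,\epsilon^{-2}\log^8(mn/\epsilon)\big) \tag{3}$$

convex programs of polynomial size and rounding at random (Theorem 7). No rank, sparsity or genericity assumption is made. A simpler variant removes $n$ from the count, at the price of an exponent quadratic in $m$ (Theorem 8). Section 6 shows, under standard complexity hypotheses, that both the factor $m\epsilon^{-2}$ and some enlargement of $\mathcal Q$ are necessary.

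Three observations lead to the algorithm.

- For each solution of the Linear Matrix Inequality (LMI) relaxation, Grothendieck's inequality supplies a weighted Euclidean norm. If the solution has covariance at most about $\epsilon^2/m$ in this norm, it can be rounded.
- The norm depends on the solution, and branching changes the solution. Progress made in one norm may therefore be useless in the next.
- If solutions are selected by a maximum entropy rule with slowly increasing weights, then all those met along one branch of the search admit a common norm.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Symmetric matrices are compared in the semidefinite order, and vectors entrywise. For a vector $p\ge0$, write $P:=\operatorname{diag}(p)$, $|p|_1:=\sum p_j$ and $\|a\|_p^2:=\sum p_ja_j^2$. A *weight* is a vector with positive entries. The letter $C$ denotes absolute constants which may change from line to line. As in [14], convex subproblems are taken to be solved exactly.

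## 2. Robust Control Motivation

Fixed order $\mu/K_m$-synthesis, decentralized control and the design of one controller for several plants all lead to BMI feasibility problems [14, 21]. These are NP-hard in general [22], and so is the special case of static output feedback [1, 17].

The unknowns are matrices: Lyapunov matrices and multipliers on one side, and a controller realization on the other. When the controller is comparable in size to the plant, both $n_x$ and $n_y$ are of order $m^2$. Searching over one block then still gives an exponent of order $m^2$. For fixed $\epsilon$, the exponent in (3) is the square root of this, up to logarithms.

The feasibility problem itself places no bounds on the unknowns, so enlarging $\mathcal Q$ is harmless. If $\mathcal Q$ contains a point with $\Lambda<-\epsilon V$, then the point in (2) satisfies $F(\hat x,\hat y)<0$ exactly. The margin is, however, measured relative to $V$, which may be large.

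## 3. Preliminaries

After translation and scaling, assume that $\mathcal Q=[-1,1]^n$ and $V=1$. Put $N:=n+1$ and $z=(z_0,\dots,z_n):=(1,x,y)$. Splitting each coefficient equally between two positions gives

$$F(z)=F_{0,0}+B(z,z),\qquad B(a,b):=\sum_{i,j=0}^na_ib_jB_{ij},\qquad B_{ij}=B_{ji}=B_{ij}^T.$$

Here $B_{ij}=0$ if $i=j=0$, or if $i$ and $j$ both index $x$, or both index $y$. For sign vectors $a=(a_0,a_x,a_y)$ and $b=(b_0,b_x,b_y)$,

$$2a_0b_0B(a,b)=F(a_0a_x,b_0b_y)+F(b_0b_x,a_0a_y)-2F_{0,0}.$$

By (1) and convexity,

$$\|B(a,b)\|\le1\quad\text{for all }a,b\in[-1,1]^N. \tag{4}$$

The dyad $zz^T$ is relaxed to a member of

$$\mathcal E:=\{Z\in\mathbf R^{N\times N}:Z\ge0,\ Z_{00}=1,\ Z_{jj}\le1\text{ for all }j\},$$

and $F$ is relaxed to $F_L(Z):=F_{0,0}+\sum Z_{ij}B_{ij}$. The *mean* of $Z$ is $\mu:=Ze_0$, and its *covariance* is $\Sigma:=Z-\mu\mu^T\ge0$. A *factor* of $Z$ is an $N\times N$ matrix $U$ with $UU^T=Z$. Its rows are denoted $u_j$.

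Four known results will be used.

**F1** (Grothendieck's inequality [16, 20]). There is a constant $K_G<1.79$ with the following properties. Let $S$ be real symmetric, with $|a^TSb|\le1$ for all $a,b\in[-1,1]^N$. Then $\sum_i|\sum_jS_{ij}y_j|\le K_G$ for all Euclidean vectors $y_j$ of length at most one. Also, some probability vector $r$ satisfies $|a^TSb|\le K_G\|a\|_r\|b\|_r$ for all $a,b$. (The usual statement has two probability vectors. For symmetric $S$ their average serves as $r$.)

**F2** (Maurey and Pisier [19]). Let $g,g'$ be independent standard Gaussian vectors. If $\Phi$ is a smooth map into a finite dimensional normed space, with bounded derivative, then

$$\mathbf E\|\Phi(g)-\mathbf E\Phi(g)\|\le\frac\pi2\,\mathbf E\Big\|\sum_sg'_s\,\partial_s\Phi(g)\Big\|.$$

**F3** ([23, Theorem 4.1.1]). A symmetric $m\times m$ matrix $X$ with centered, jointly Gaussian entries satisfies $\mathbf E\|X\|\le(2\log(2m)\,\|\mathbf EX^2\|)^{1/2}$.

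**F4** (Bandeira, Boedihardjo and van Handel [5, Corollary 2.2 and Lemma 2.5]). Let $X$ have centered, jointly Gaussian entries and at most $d\ge2$ rows and columns. Put

$$s_1^2:=\|\mathbf EX^TX\|,\qquad s_2^2:=\|\mathbf EXX^T\|,\qquad v^2:=\max_{\|H\|_F=1}\mathbf E(\operatorname{tr}H^TX)^2.$$

Then $\mathbf E\|X\|\le s_1+s_2+C(\log d)^{3/4}(v\max\{s_1,s_2\})^{1/2}$.

Let $\xi,\zeta$ be independent and uniform on the unit sphere of $\mathbf R^m$, and put $\nu:=\mathbf E|\xi_1|$. Comparison with a Gaussian vector gives $\nu^2\ge2/(\pi m)$, so $K_G/\nu^2\le2.82\,m$.

Every linear map $M$ from $\mathbf R^m$ to a Euclidean space satisfies $\mathbf E|M\xi|\ge\nu\|M\|_F$. Indeed, if $\lambda_k$ are its singular values, then in the singular basis $\|M\|_F|M\xi|\ge\sum\lambda_k^2|\xi_k|$. Applying this twice to a bilinear map $M$ with Euclidean values gives

$$\|M\|_F:=\Big(\sum_{k,l}|M(e_k,e_l)|^2\Big)^{1/2}\le\nu^{-2}\,\mathbf E|M(\xi,\zeta)|. \tag{5}$$

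**LEMMA 1.** *There is a probability vector $\bar p$ such that, for all $a_i,b_j\in\mathbf R^m$, $H_i\in\mathbf R^{m\times m}$ and $h\in\mathbf R^N$,*

$$\Big|\sum_{i,j}a_i^TB_{ij}b_j\Big|\le3m\Big(\sum_i\bar p_i|a_i|^2\Big)^{1/2}\Big(\sum_j\bar p_j|b_j|^2\Big)^{1/2}, \tag{6}$$

$$\Big|\sum_{i,j}\operatorname{tr}(H_i^TB_{ij})h_j\Big|\le3m\Big(\sum_i\bar p_i\|H_i\|_F^2\Big)^{1/2}\|h\|_{\bar p}. \tag{7}$$

*Proof.* By (4), F1 applies to the matrix $[\xi^TB_{ij}\zeta]_{i,j}$. Choose its probability vector $r(\xi,\zeta)$ measurably, and set $\bar p:=\mathbf Er$.

Put $a'_i:=|a_i|\operatorname{sign}(a_i^T\xi)$ and $b'_j:=|b_j|\operatorname{sign}(b_j^T\zeta)$. Then $\mathbf E[a'_i\xi]=\nu a_i$ and $\mathbf E[b'_j\zeta]=\nu b_j$. Hence the left side of (6) equals

$$\nu^{-2}|\mathbf E\,\xi^TB(a',b')\zeta|\le K_G\nu^{-2}\,\mathbf E\|a'\|_r\|b'\|_r,$$

and Cauchy–Schwarz gives (6).

By (5), the left side of (7) is at most $\nu^{-2}\mathbf E\sum_i\|H_i\|_F|\xi^TB(e_i,h)\zeta|$. The sum equals $\xi^TB(a',h)\zeta$ for some vector with $|a'_i|=\|H_i\|_F$, so the same estimate applies. ∎

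Conditions (6) and (7) are LMIs in $\bar p$, so $\bar p$ is found by one convex program. Next, for a weight $p$ and a matrix $Y\ge0$, define

$$G_p(Y):=\sum_i\frac1{p_i}\sum_{j,k}Y_{jk}B_{ij}B_{ik}.$$

Note that $G_p(hh^T)=\sum_iB(e_i,h)^2/p_i$. Thus $G_p(Y)$ is linear and increasing in $Y$, and convex and decreasing in $p$.

**LEMMA 2.** *If $Y\ge0$ and $Y_{jj}\le1$ for all $j$, then some weight $p$ with $|p|_1=1$ satisfies $G_p(Y)\le9mI$.*

*Proof.* Write $Y_{jk}=y_j^Ty_k$ and $G_i:=\sum_{j,k}Y_{jk}B_{ij}B_{ik}$. Let $W\ge0$ have trace one. Then $(\operatorname{tr}WG_i)^{1/2}$ is the Frobenius norm of the bilinear map $(\xi,\zeta)\mapsto\sum_j(\xi^TB_{ij}W^{1/2}\zeta)y_j$. By (5) and F1,

$$\sum_i(\operatorname{tr}WG_i)^{1/2}\le K_G\nu^{-2}\,\mathbf E|W^{1/2}\zeta|\le2.82\sqrt m.$$

The square of the left side is the infimum of $\operatorname{tr}WG_p(Y)$ over weights with $|p|_1=1$. This trace is convex in $p$ and linear in $W$, and $W$ ranges over a compact convex set. The minimax theorem gives $\inf_p\|G_p(Y)\|\le8m$. ∎

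## 4. Rounding a Relaxed Solution

Upper bounds will come from Krivine's construction [16], with the sine in place of the sign function. Fix $Z\in\mathcal E$ and a factor $U$, and write

$$u_j=\mu_ju_0+\sigma_jw_j,\qquad\sigma_j\ge0,\quad|w_j|=1.$$

Then $\sigma_0=0$, $\mu_j^2+\sigma_j^2\le1$ and $\Sigma_{ij}=\sigma_i\sigma_jw_i^Tw_j$. If $\sigma_j=0$, the choice of $w_j$ is immaterial.

Expand $\arcsin(s/4)=\sum_{k\ge0}c_ks^{2k+1}$, where $c_k>0$. Let $\chi_j:=-1$ if $j$ indexes $y$, and $\chi_j:=1$ otherwise. Define

$$h_j:=\bigoplus_{k\ge0}\chi_j^k\sqrt{c_k}\,w_j^{\otimes(2k+1)}.$$

The inner product $h_i^Th_j$ is $\arcsin(w_i^Tw_j/4)$ if $\chi_i=\chi_j$, and $\operatorname{arcsinh}(w_i^Tw_j/4)$ otherwise. Every $h_j$ has length $\tau:=\sqrt{\arcsin(1/4)}<0.503$.

Put $\beta:=2e^{\tau^2/2}$, so that $\beta^2<5.16$. With $g$ standard Gaussian on the span of the $h_j$, set

$$\hat z_j:=\mu_j+\beta\sigma_j\sin(h_j^Tg). \tag{8}$$

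Then $\hat z_0=1$ and $|\hat z_j|\le\sqrt{1+\beta^2}<5/2$. Also $\mathbf E\hat z=\mu$, and

$$\mathbf E\sin(h_i^Tg)\sin(h_j^Tg)=e^{-\tau^2}\sinh(h_i^Th_j).$$

It follows that $\mathbf E\hat z_i\hat z_j=Z_{ij}$ whenever $B_{ij}\ne0$. Hence $\mathbf EF(\hat z)=F_L(Z)$.

The fluctuation of $F(\hat z)$ will be controlled through the matrix

$$\hat Z_{ij}:=\mu_i\mu_j+\sigma_i\sigma_j\sum_{k\ge1}(3h_i^Th_j)^k.$$

The series converges because $3\tau^2<1$, and $\hat Z$ depends only on $Z$. It is the Gram matrix of the vectors

$$\hat u_j:=\mu_j\oplus\sigma_j\bigoplus_{k\ge1}(\sqrt3\,h_j)^{\otimes k}.$$

**LEMMA 3.** *If $U,U'$ are factors of members of $\mathcal E$, then $|\hat u_j|\le C$ and*

$$|\hat u_j-\hat u'_j|\le C\big(|u_j-u'_j|+|u_0-u'_0|\big).$$

*Proof.* Both $\mu_j=u_0^Tu_j$ and $\sigma_jw_j=u_j-\mu_ju_0$ are Lipschitz in $(u_0,u_j)$. For $|a|,|b|\le r$ one has $|a^{\otimes k}-b^{\otimes k}|\le kr^{k-1}|a-b|$. Since $c_k$ and $(3\tau^2)^k$ decay geometrically, the map $\Theta:w_j\mapsto\bigoplus_{k\ge1}(\sqrt3h_j)^{\otimes k}$ is bounded and Lipschitz on the unit sphere. Finally, $\sigma w\mapsto\sigma\Theta(w)$ is Lipschitz, because $|\sigma-\sigma'|\le|\sigma w-\sigma'w'|$ and $\sigma'|w-w'|\le2|\sigma w-\sigma'w'|$. ∎

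**PROPOSITION 4.** *Let $p\ge\bar p$ be a weight, and let $Z\in\mathcal E$ have covariance $\Sigma\le\eta P^{-1}$. Then*

$$\mathbf E\|F(\hat z)-F_L(Z)\|_F^2\le450\,\eta m^2. \tag{9}$$

*If also $G_p(\hat Z)\le AI$ and $\ell\ge\log(mN)$, then*

$$\mathbf E\|F(\hat z)-F_L(Z)\|\le C\big(\sqrt{\eta A\ell}+\eta m\ell^2\big). \tag{10}$$

*Proof.* Let $g'$ be an independent copy of $g$. For numbers $|\theta_j|\le1$, consider the Gaussian vector

$$\gamma_j:=\beta\theta_j\sigma_j\,h_j^Tg'. \tag{11}$$

Its covariance is the entrywise product of $\Sigma$ with the matrix having entries $\beta^2\theta_i\theta_j\sum_kc_k(\chi_i\chi_j)^k(w_i^Tw_j)^{2k}$. That matrix is positive semidefinite, with diagonal at most $\beta^2\tau^2<2$. The Schur product theorem gives

$$\mathbf E\gamma\gamma^T\le2\eta P^{-1}. \tag{12}$$

For fixed $g$, the derivative of $F(\hat z)$ in the direction $g'$ is $2B(\gamma,\hat z)$, with $\theta_j=\cos(h_j^Tg)$. By (12),

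$$\mathbf E_{g'}B(\gamma,\hat z)^2\le2\eta\,G_p(\hat z\hat z^T). \tag{13}$$

Taking $H_i=B(e_i,\hat z)/p_i$ in (7) gives $\operatorname{tr}G_p(\hat z\hat z^T)\le9m^2\|\hat z\|_{\bar p}^2\le9m^2(5/2)^2$. The Gaussian Poincaré inequality now yields (9).

For a matrix $R$ with $N$ rows, put $[R]:=\|G_p(RR^T)\|^{1/2}$. This is the operator norm of the block column with blocks $p_i^{-1/2}\sum_jR_{js}B_{ij}$, indexed by $(i,s)$. In particular it is a seminorm. By F2, F3 and (13),

$$\mathbf E\|F(\hat z)-F_L(Z)\|\le C\sqrt{\eta\ell}\ \mathbf E[\hat z]. \tag{14}$$

It remains to bound $\mathbf E[\hat z]$. For $k\ge0$, let $R_k(g)$ be the matrix with rows

$$\beta\sigma_j\sin^{(k)}(h_j^Tg)\,h_j^{\otimes k},$$

where $\sin^{(k)}$ is the $k$th derivative, and put $b_k:=\mathbf E[R_k]$. Since $\hat z=\mu+R_0$ and $\mu\mu^T\le\hat Z$, one has $\mathbf E[\hat z]\le\sqrt A+b_0$.

The mean of $R_k$ is zero for even $k$. For odd $k$ its rows are $\pm2\sigma_jh_j^{\otimes k}$, with a common sign. Hence $(\mathbf ER_k)(\mathbf ER_k)^T\le4\cdot3^{-k}\hat Z$, and F2 gives

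$$b_k\le2\cdot3^{-k/2}\sqrt A+\frac\pi2\,\mathbf E\|X\|. \tag{15}$$

Here $X$ is the block column with blocks $p_i^{-1/2}\sum_j\gamma_j\omega_{js}B_{ij}$. The vector $\gamma$ is (11) with $\theta_j=\sin^{(k+1)}(h_j^Tg)$, and the $\omega_j\in\mathbf R^N$ have the same inner products as the $h_j^{\otimes k}$. Thus $X$ has size $mN^2\times m$, and $|\omega_j|=\tau^k$.

Condition on $g$ and consider the parameters of F4. First, $\mathbf EX^TX=G_p(R_{k+1}R_{k+1}^T)$, so $s_1=[R_{k+1}]$. Next, for a unit vector $a$ with blocks $a_{is}\in\mathbf R^m$, (12), Cauchy–Schwarz in $s$, and (6) give

$$\mathbf E|X^Ta|^2\le2\eta\tau^{2k}\sum_s\sum_j\frac1{p_j}\Big|\sum_iB_{ij}\,p_i^{-1/2}a_{is}\Big|^2\le18\,\eta m^2\tau^{2k}.$$

Likewise, for $\|H\|_F=1$ with blocks $H_{is}$, using (7) in place of (6),

$$\mathbf E(\operatorname{tr}H^TX)^2\le2\eta\tau^{2k}\sum_s\sum_j\frac1{p_j}\Big(\sum_ip_i^{-1/2}\operatorname{tr}H_{is}^TB_{ij}\Big)^2\le18\,\eta m^2\tau^{2k}.$$

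So $s_2$ and $v$ are at most $m\sqrt{18\eta}\,\tau^k$. By F4 and the arithmetic–geometric mean inequality,

$$\mathbf E_{g'}\|X\|\le1.05\,[R_{k+1}]+C\ell^{3/2}m\sqrt\eta\,\tau^k.$$

Substitution in (15) gives

$$b_k\le2\cdot3^{-k/2}\sqrt A+C\ell^{3/2}m\sqrt\eta\,\tau^k+1.65\,b_{k+1}.$$

The rows of $R_k$ have length at most $\beta\tau^k$, and $1.65\tau<1$, so $1.65^kb_k\to0$. Since also $1.65<\sqrt3$, iterating the inequality yields $b_0\le C(\sqrt A+\ell^{3/2}m\sqrt\eta)$. With (14), this proves (10). ∎

## 5. BMI Branch and Bound

The task is now to find a relaxed solution $Z$ and a weight $p$ for which both $\Sigma\le\eta P^{-1}$ and $G_p(\hat Z)\le AI$. Branching will serve the first condition, and increasing $p$ the second.

### 5.1. SELECTING THE RELAXED SOLUTIONS

For $\kappa>0$, define

$$\phi(s):=(s+\kappa)\log(1+s/\kappa)-s,\qquad f_p(Z):=\operatorname{tr}\phi(P^{1/2}ZP^{1/2}).$$

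The function $\phi$ is convex and increasing on $[0,\infty)$, with $\phi(0)=0$. Hence $f_p$, a regularized negative entropy, is convex and satisfies $0\le f_p\le\phi(|p|_1)$ on $\mathcal E$. It is nondecreasing in $p$, since $f_p(Z)=\operatorname{tr}\phi(Z^{1/2}PZ^{1/2})$.

For $Z,Z'\in\mathcal E$, let $\delta_p(Z,Z')^2$ be the minimum of $\sum_jp_j|u_j-u'_j|^2$ over factors $U$ of $Z$ and $U'$ of $Z'$. Two factors of one matrix differ by an orthogonal transformation, so $U$ may be prescribed in this minimum. Finding $U'$ is then a singular value decomposition.

**LEMMA 5.** *Let $Z$ minimize $f_p$ over a convex set $\mathcal K\subset\mathcal E$, and let $Z'\in\mathcal K$. Put $S:=P^{1/2}ZP^{1/2}$ and $S':=P^{1/2}Z'P^{1/2}$. Then*

$$\|(S'+\kappa I)^{1/2}-(S+\kappa I)^{1/2}\|_F^2\le f_p(Z')-f_p(Z). \tag{16}$$

*Moreover, for every weight $p'\ge p$,*

$$\delta_{p'}(Z,Z')^2\le2\big(f_{p'}(Z')-f_p(Z)\big)+2N\kappa+4\big(|p'|_1-|p|_1\big). \tag{17}$$

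*Proof.* For $s,s'\ge0$, the inequality $\log r\ge1-1/r$, with $r^2=(s'+\kappa)/(s+\kappa)$, gives

$$\phi(s')-\phi(s)-\phi'(s)(s'-s)\ge\big(\sqrt{s'+\kappa}-\sqrt{s+\kappa}\big)^2.$$

Apply this to each pair of eigenvalues of $S$ and $S'$, multiply by the squared inner product of the eigenvectors, and sum. Optimality of $Z$ gives $\operatorname{tr}\phi'(S)(S'-S)\ge0$, and (16) follows.

Removing both terms $\kappa I$ in (16) changes the matrix by at most $\sqrt\kappa$ in operator norm. The factors $P^{-1/2}S^{1/2}$ and $P^{-1/2}S'^{1/2}$ therefore satisfy

$$\sum_jp_j|u_j-u'_j|^2\le2\big(f_p(Z')-f_p(Z)\big)+2N\kappa.$$

Since $|u_j-u'_j|^2\le4$ and $f_p\le f_{p'}$, this implies (17). ∎

### 5.2. THE ALGORITHM

The parameters are

$$\ell:=C_0+\log\frac{mN}\epsilon,\qquad D:=C_1\ell^2,\qquad A:=C_2m\ell^5,$$

$$\eta:=\frac{\epsilon^2}{C_3m\ell^6},\qquad T:=\Big\lceil\frac{C_4\ell}\eta\Big\rceil,\qquad\kappa:=\frac1{NT}.$$

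The absolute constants $C_1\ge4,C_2,C_3,C_4$ are chosen sufficiently large, in this order. In particular, $C_3$ makes the right side of (10) at most $\epsilon/4$. Last, $C_0$ is chosen so large that $\log T\le3\ell$. The constants called $C$ in the next proof do not depend on these choices.

For an integer $t\ge1$, let $t^-$ be obtained by clearing the lowest nonzero binary digit of $t$. Each node of the search retains the data of its ancestors, indexed by depth.

**ALGORITHM 1. Weighted Branch and Bound at Level $\alpha$.**

Set $\mathcal K_0:=\{Z\in\mathcal E:F_L(Z)\le\alpha I\}$ and $p^0:=\bar p+e_0+N^{-1}(1,\dots,1)$. Start a list with the node $(0,\mathcal K_0,p^0)$.

Repeat {

- **R1.** Remove a node $(t,\mathcal K_t,p^t)$ from the list. If $\mathcal K_t$ is empty, skip R2–R5. Otherwise let $Z_t$ minimize $f_{p^t}$ over $\mathcal K_t$, and let $\Sigma_t$ be its covariance.
- **R2.** If $t=0$, take any factor $U_0$ of $Z_0$ and put $d_j^0:=0$. Otherwise take the factor $U_t$ of $Z_t$ minimizing $\sum_jp_j^td_j^t$, where $d_j^t:=|u_j^t-u_j^{t^-}|^2$. Set $q_j^t:=p_j^t(1+d_j^t/D)$.
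- **R3.** Let $p^{t+1}$ minimize $\sum_j(p_j-q_j^t\log p_j)$ over the weights $p$ with $G_p(\hat Z_t)\le AI$.
- **R4.** If $\Sigma_t\le\eta(P^{t+1})^{-1}$, return $Z_t$ and stop.
- **R5.** Choose $a$ with $a^T(P^{t+1})^{-1}a=1$ and $a^T\Sigma_ta>\eta$. For each multiple $\theta$ of $\sqrt\eta$ in $[-3,3]$, add the node $(t+1,\mathcal K_{t+1},p^{t+1})$, where
$$\mathcal K_{t+1}:=\{Z\in\mathcal K_t:(a-\theta e_0)^TZ(a-\theta e_0)\le\eta/4\}.$$

} until the list is empty.

The program in R3 is convex, feasible and coercive. Its solution satisfies $p^{t+1}\ge q^t$, since raising a coordinate to $q_j^t$ preserves feasibility and lowers the objective. Thus weights increase along every branch. The central fact is that their sum stays bounded.

**LEMMA 6.** *Every node with $\mathcal K_t\ne\emptyset$ has $t<T$ and $|p^{t+1}|_1\le5$.*

*Proof.* Follow the branch to a nonempty node of depth $t\le T$. Write $M_s:=|p^s|_1$, so that $M_0=3$. Assume by induction that $M_t\le5$. For $s\le t$ put

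$$\Psi_s:=2f_{p^s}(Z_s)+4M_s+2N\kappa s.$$

The sets $\mathcal K_s$ decrease and the weights increase. Hence (17) and $f_{p^s}\le\phi(5)$ give

$$\delta_{p^s}(Z_r,Z_s)^2\le\Psi_s-\Psi_r\quad(r<s\le t),\qquad0\le\Psi_s\le C\ell. \tag{18}$$

*Weight added in R2.* The intervals $(s^-,s]$ are dyadic, and those of equal length are disjoint. For $s\le T$ they have at most $1+\log_2T$ different lengths. Since $\Psi_s$ is nondecreasing, the total weight added in R2 at depths $s\le t$ is

$$\frac1D\sum_{s=1}^t\delta_{p^s}(Z_{s^-},Z_s)^2\le\frac{(1+\log_2T)\Psi_t}D\le\frac{C\ell^2}D\le1.$$

*A common majorant.* Since $d_j^s\le4\le D$,

$$\prod_{s\le t}(1+d_j^s/D)\le q_j^t/p_j^0\le10N.$$

Using $\log(1+r)\ge r/2$ on $[0,1]$, one obtains, for every coordinate $j$,

$$\sum_{s\le t}d_j^s\le2D\log(10N). \tag{19}$$

Let $\hat U_s$ be the array with rows $\hat u_j^s$, built from $U_s$ as in Section 4. Put $\Delta_0:=\hat U_0$, and $\Delta_s:=\hat U_s-\hat U_{s^-}$ for $s\ge1$. Following the chain $s,s^-,\dots,0$ expresses $\hat U_s$ as a sum of at most $2+\log_2T$ distinct $\Delta_r$. By Cauchy–Schwarz,

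$$\hat Z_s=\hat U_s\hat U_s^T\le Y:=(2+\log_2T)\sum_{r=0}^t\Delta_r\Delta_r^T\qquad\text{for all }s\le t.$$

Lemma 3 and (19) give $Y_{jj}\le CD\ell^2$ for every $j$. By Lemma 2 and scaling, there is a weight $p^*$ with

$$G_{p^*}(Y)\le AI,\qquad|p^*|_1\le CmD\ell^2/A.$$

This single weight is feasible in R3 at every depth $s\le t$.

*Weight added in R3.* The optimality condition in R3 gives $\sum_j(1-q_j^s/p_j^{s+1})(p_j^*-p_j^{s+1})\ge0$. Therefore

$$|p^{s+1}|_1-|q^s|_1\le\sum_jp_j^*\Big(1-\frac{q_j^s}{p_j^{s+1}}\Big)\le\sum_jp_j^*\min\Big\{1,\log\frac{p_j^{s+1}}{p_j^s}\Big\}.$$

Use the logarithm for $s<t$, where the sum telescopes, and the bound $1$ for $s=t$. The total weight added in R3 is at most

$$|p^*|_1(1+\log5N)\le CmD\ell^3/A\le1.$$

Hence $M_{t+1}\le3+1+1=5$, which completes the induction.

*Depth.* Let $s<t$, and let $b:=a-\theta e_0$ be the vector used to pass from depth $s$ to depth $s+1$. Then

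$$b^TZ_sb\ge a^T\Sigma_sa>\eta,\qquad b^TZ_{s+1}b\le\eta/4,\qquad b^T(P^{s+1})^{-1}b\le16. \tag{20}$$

The last bound holds because $p_0^{s+1}\ge1$ and $|\theta|\le3$. For any factors $U$ of $Z_s$ and $U'$ of $Z_{s+1}$,

$$\frac{\sqrt\eta}2\le|U^Tb|-|U'^Tb|\le4\Big(\sum_jp_j^{s+1}|u_j-u'_j|^2\Big)^{1/2}.$$

By (18), $\Psi_{s+1}-\Psi_s\ge\eta/64$. Thus $t\le C\ell/\eta<T$. No nonempty node has depth $T$, and so none is deeper. ∎

**THEOREM 7.** *Let $V$ satisfy (1), and let $0<\epsilon\le1/2$. A number $L$ and a point $(\hat x,\hat y)\in\frac52\mathcal Q$ satisfying (2) can be found by solving at most*

$$\exp\big(Cm\epsilon^{-2}\log^8(mn/\epsilon)\big)$$

*convex programs of size polynomial in $m$ and $n$, and drawing an expected number of at most two samples from (8).*

*Proof.* By Lemma 6, the search tree has depth at most $T$. Each node has at most $7/\sqrt\eta$ children and requires at most two convex programs. The number of nodes is therefore $\exp(O(T\ell))=\exp(O(m\epsilon^{-2}\ell^8))$.

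Suppose that a point $z$ of $\mathcal Q$ has $\Lambda(z)\le\alpha$. Then $zz^T\in\mathcal K_0$. In R5, Lemma 6 gives $|a^Tz|\le\sqrt5$, so some admissible $\theta$ has $|a^Tz-\theta|\le\sqrt\eta/2$. Thus $zz^T$ passes from any node containing it to one of its children. Consequently, if the list is exhausted, then $\min_{\mathcal Q}\Lambda>\alpha$.

If instead $Z_t$ is returned, Proposition 4 applies with the weight $p^{t+1}$. It gives $\mathbf E\|F(\hat z)-F_L(Z_t)\|\le\epsilon/4$. Hence $\Lambda(\hat z)\le\alpha+\epsilon/2$ with probability at least $1/2$.

Run Algorithm 1 at the levels $\alpha_k:=\Lambda(0,0)-1+k\epsilon/2$, for $k=0,1,\dots$, until it returns a matrix. This happens for some $k\le\lceil2/\epsilon\rceil$. Put $L:=\alpha_k-\epsilon/2$. It is a lower bound, by (1) if $k=0$ and by the preceding run otherwise. Sample (8) until $\Lambda(\hat z)\le L+\epsilon$. ∎

### 5.3. A COUNT INDEPENDENT OF THE NUMBER OF VARIABLES

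For very large $n$, it is better to keep the weight fixed.

**THEOREM 8.** *The conclusion of Theorem 7 also holds with at most $\exp(Cm^2\epsilon^{-2}\log^2(m/\epsilon))$ convex programs.*

*Proof.* Omit R2 and R3, keep $p^t=p^0$, and take $\eta:=\epsilon^2/(7200m^2)$ and $\kappa:=\eta/64$. By (9), the expected rounding error is at most $\epsilon/4$.

Let $S,S'$ be the matrices of Lemma 5 for a node and a nonempty child. By (20), the vector $c:=P^{-1/2}b$ satisfies

$$|c|\le4,\qquad|(S+\kappa I)^{1/2}c|^2>\eta,\qquad|(S'+\kappa I)^{1/2}c|^2\le\eta/2.$$

By (16), the minimum of $f_{p^0}$ rises by at least $\eta/200$ from node to child. It never exceeds $\phi(3)$, so the depth is $O(\eta^{-1}\log(1/\eta))$. The rest of the proof of Theorem 7 is unchanged. ∎

## 6. Discussion

### 6.1. LIMITS ON FURTHER IMPROVEMENT

The *Gap Exponential Time Hypothesis* [12, 18], in its randomized form, asserts that there are $\delta,c_0>0$ for which the following task cannot be done in time $O(2^{c_0M})$. Given a 3-CNF formula with $M$ clauses, distinguish the case where it is satisfiable from the case where every assignment violates at least $\delta M$ clauses.

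**THEOREM 9.** *Under this hypothesis, there is $c>0$ such that the following holds for every sufficiently small fixed $\epsilon>0$. No algorithm running in time $2^{cm/\epsilon^2}$ times a polynomial in the input length can, given $F$, $\mathcal Q$ and $V$ as in (1), find a point $(x,y)\in\mathbf R^n$ with $\Lambda(x,y)\le\min_{\mathcal Q}\Lambda+\epsilon V$.*

*Proof.* Represent the Boolean variables by $y_j=\pm1$. For each clause, let $l_1,l_2,l_3$ be the functions $(1\pm y_j)/2$ which equal one when the respective literals are false. Introduce two variables $x,x'$ for the clause, and form the biaffine residuals

$$x-l_1(y),\qquad x'-x\,l_2(y),\qquad x'\,l_3(y).$$

If the formula is satisfiable, all residuals vanish at some point of $\mathcal Q=[-1,1]^n$.

Now take any real point, and a clause violated by the signs of $y$. Its three $l_k$ are at least $1/2$, so one of its residuals has modulus at least $1/14$. Otherwise the first two would give $x>3/7$ and $x'>1/7$, contradicting the third.

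Put $s:=\lfloor\delta/(100\epsilon)^2\rfloor\ge1$ and $r:=\lceil3M/s\rceil$. For large $M$ one has $s\le r\le4M/s$. Place the $3M$ residuals on $s$ cyclic diagonals of an otherwise zero $r\times r$ matrix $E$, and set

$$F:=\begin{bmatrix}0&E\\E^T&0\end{bmatrix}.$$

Then $m=2r$ and $\Lambda=\|E\|$. Each residual varies by at most $3$ from its central value, so $V=3s$ satisfies (1).

In the satisfiable case, $\min_{\mathcal Q}\Lambda=0$. In the other case, at every real point,

$$\Lambda\ge\|E\|_F/\sqrt r\ge\sqrt{\delta s}/28>1.1\,\epsilon V.$$

The algorithm would therefore distinguish the two cases. Since $m/\epsilon^2\le CM/\delta$, a sufficiently small $c$ contradicts the hypothesis. ∎

Some enlargement is needed already when $m=1$. Take $F=-x^TSy$, for which an LMI gives a bound $V$ within the factor $K_G$ of the best one. A point of $\rho\mathcal Q$ satisfying (2), divided by $\rho$, attains the fraction $(1-K_G\epsilon)/\rho^2$ of $\max_{\mathcal Q}x^TSy$. Attaining any fixed fraction above $2/\pi$ is NP-hard [11]. Thus, for $\rho<\sqrt{\pi/2}$ and small fixed $\epsilon$, finding such a point is NP-hard. The best enlargement factor is not determined here.

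Theorem 7 is a complexity result rather than a practical procedure. Its logarithmic factors are large, and it improves on gridding only when $\epsilon$ is well above $\sqrt{m/n}$. Finite precision effects have not been analysed.

### 6.2. OTHER GLOBAL APPROACHES

Methods of real algebraic geometry solve a system of $k$ quadratic equations in $n$ variables in $n^{O(k)}$ operations [7, 15]. They are exact, but an $m\times m$ inequality has about $m^2/2$ entries, so the exponent is again quadratic in $m$.

The closest antecedent is the algorithm of Alon and Naor [2], which uses Grothendieck's inequality to treat the homogeneous case $m=1$. Algorithms for simultaneous Max-Cut [9, 10] handle a bounded number of scalar objectives by fixing influential variables and then rounding a relaxation. Reducing the covariance of a relaxation before rounding is the idea of global correlation rounding [6], recently applied to continuous problems in [3]. Theorem 8 is in the spirit of these works.

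The proof of Lemma 6 borrows the multiplicative weights method [4] and the dyadic decomposition from the Rademacher–Menshov theorem. The new element is their combination with entropy selection, which lets the norm adapt to the relaxed solutions while the total weight stays bounded.

## 7. A Simple Example

The following BMI shows why the weights must adapt. Let $H$ be an $r\times r$ Hadamard matrix. With $x\in[-1,1]^{r\times r}$ and $y\in[-1,1]^r$, set

$$E_{kl}:=r^{-3/2}(Hy)_k\,x_{kl},\qquad F:=\begin{bmatrix}0&E\\E^T&0\end{bmatrix}.$$

Then $\|F\|\le\|E\|_F\le|Hy|/r\le1$, so $V=1$ and $m=2r$.

If $y$ is the $k$th row of $H$, then $Hy=re_k$, and only the $k$th row of $x$ affects $F$. For such a point $z$, the $k$th diagonal entry of $G_p(zz^T)$ is at least

$$\frac1{4r}\sum_l\frac1{p_{kl}}\ \ge\ \frac r{4\sum_lp_{kl}},$$

where $p_{kl}$ is the weight of $x_{kl}$. For any fixed weight with $|p|_1=1$, this is at least $m^2/16$ for some $k$.

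A weight chosen in advance therefore cannot give a value of $A$ below order $m^2$ at all points. Lemma 2 gives $\|G_p(zz^T)\|\le9m$ at each single point, by placing weight on the row which $y$ selects. Step R3 finds such weights as the search proceeds.

## 8. Summary and Conclusion

A branch and bound algorithm has been given for arbitrary $m\times m$ BMIs on a hyper-rectangle. It allows a tolerance $\epsilon$ relative to the variation of the matrix, and an enlargement of the hyper-rectangle by the factor $5/2$. Under these terms the number of convex programs is exponential in $m/\epsilon^2$ times logarithmic factors, and the number of variables enters the exponent only through those factors. Under the Gap Exponential Time Hypothesis, the factor $m/\epsilon^2$ is necessary.
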